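# Forbidden frequencies and degenerate optimal resonances in optical cavities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-sided leaky 1-D cavities with permittivity between $\varepsilon_1$ and $\varepsilon_2$, radiating into a medium of permittivity $\varepsilon_\infty$. We ask at which frequencies such cavities can have a resonance, and whether a resonance of minimal decay rate can be degenerate. For all values of the parameters, a resonance with locally extremal decay rate is shown to be at most double. It can be double only if the cavity is a quarter-wave stack and $\varepsilon_\infty$ belongs to an explicit sequence. For $\varepsilon_\infty\le\varepsilon_1$, we find, up to absolute constant factors, the threshold beyond which every frequency is attainable. For $\varepsilon_\infty<\varepsilon_1$, we bound the number of gaps in the set of attainable nonnegative frequencies by an explicit integer $K$. The bound is exact if $(\sqrt{\varepsilon_2/\varepsilon_1}-1)K\ln(eK)$ is below a small absolute constant. Under the same condition, a double optimal resonance does occur at each value of $\varepsilon_\infty$ where $K$ jumps.

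## 1. Introduction

The free oscillations of an open optical cavity are described by complex numbers $\omega=\alpha-\mathrm i\beta$, called resonances or quasi-normal (QN) eigenvalues. Here $\alpha$ is the frequency and $\beta$ is the decay rate. A basic design task is to make $\beta$ as small as possible for a given $\alpha$, when the length of the cavity and the range of available materials are fixed.

Karabash [1, 2] proved that this task has a solution whenever $\alpha$ is *admissible*, that is, whenever some allowed cavity has a resonance of frequency $\alpha$. He also proved that locally extremal modes solve a nonlinear eigenvalue problem. We examine how far two parts of this theory can be improved.

The first is its range of frequencies. In [1], homogeneous cavities are used to show that all frequencies beyond a certain threshold are admissible. This does not tell which lower frequencies are actually out of reach. The zero frequency is treated in [2], and admissibility of high frequencies in a more general setting in [3].

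The second is the treatment of degenerate resonances, which are the main difficulty in the perturbation arguments of [1, 2]. The corresponding result of Osting and Weinstein [5] assumes non-degeneracy, and one may wonder whether this assumption holds automatically at an optimum. Albeverio and Karabash [6] found multiple resonances of minimal decay for point interactions in $\mathbb R^3$, and remarked that the explicitly computed 1-D ones are simple.

Both questions lead to quarter-wave stacks. In Section 4 we prove that these are the only locally extremal cavities whose extremal resonance can be degenerate, and that its multiplicity is at most two. Section 5 contains the main estimate. It shows that, for $\varepsilon_\infty<\varepsilon_1$ and sufficiently low contrast, no other cavity is locally extremal at a given multiple of the Bragg frequency. In Section 6 we deduce the existence of double optimal resonances and the exact number of frequency gaps in that regime. We then find the true order of the threshold for all $\varepsilon_\infty\le\varepsilon_1<\varepsilon_2$.

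The closest earlier work is that of Karabash, Koch and Verbytskyi [4]. We take from it the Riccati variable $x$, the quantity $\lambda$ of Section 3, and the observation that the case $\lambda=0$ (abnormal extremals) produces quarter-wave layers. That paper also estimates the widths of extremal layers and gives an explicit optimal cavity, consisting of one layer, for $\varepsilon_1\le\varepsilon_\infty<\varepsilon_2$. The formulas for layers that we need are proved below.

## 2. The model and the two questions

The cavity occupies $0<s<l$ and has a perfect mirror at $s=0$. Its QN eigenvalues are the numbers $\omega$ for which

$$
E''=-\frac{\omega^2}{c^2}\,\varepsilon(s)E,\qquad E(0)=0,\qquad E'(l)=\mathrm i\omega\frac{\sqrt{\varepsilon_\infty}}{c}E(l) \tag{2.1}
$$

has a nontrivial solution, called a QN mode. A cavity $\varepsilon\in L^\infty(0,l)$ is *admissible* if $\varepsilon_1\le\varepsilon\le\varepsilon_2$, where $0<\varepsilon_1<\varepsilon_2$. Put

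$$
n_j=\sqrt{\varepsilon_j},\qquad \nu=\sqrt{\varepsilon_\infty}>0,\qquad \mu=\frac{n_2}{n_1}=1+\delta,\qquad
\alpha_B=\frac{\pi c}{2l}\Big(\frac1{n_1}+\frac1{n_2}\Big).
$$

We call $\delta$ the contrast and $\alpha_B$ the Bragg frequency.

Let $\psi(s,z)$ solve the differential equation in (2.1) with $\omega=z$, $\psi(0)=0$ and $\psi'(0)=1$. The *multiplicity* of a QN eigenvalue is its order as a zero of

$$F(z)=\mathrm iz\nu c^{-1}\psi(l,z)-\psi'(l,z).$$

It is *degenerate* if this order exceeds one.

An *admissible pair* $\{\omega,\varepsilon\}$ consists of an admissible cavity and one of its QN eigenvalues. In this case $\omega$ and its frequency $\operatorname{Re}\omega$ are also called admissible. The pair is *optimal* if its decay rate is the least among admissible pairs of the same frequency. It is a *local extremizer* if its decay rate is the least, or the greatest, among such pairs in a neighborhood of it in $\mathbb C\times L^\infty$.

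We use the following results of [1].

**(F1)** [1, Sections 3 and 4]. The function $F$ is analytic in $(z,\varepsilon)$. QN eigenvalues lie in the open lower half-plane and are symmetric about the imaginary axis, with multiplicities. The set of admissible QN eigenvalues is closed.

**(F2)** [1, Lemma 2]. A QN eigenvalue $\omega$ with mode $E$ is degenerate if and only if $\int_0^l\varepsilon E^2\,ds+\frac{\mathrm ic\nu}{2\omega}E^2(l)=0$.

**(F3)** [1, Theorem 5]. Every local extremizer has a mode $E$ such that, almost everywhere,

$$
\varepsilon=\varepsilon_2\ \text{ where }\operatorname{Im}E^2>0,\qquad \varepsilon=\varepsilon_1\ \text{ where }\operatorname{Im}E^2\le0. \tag{2.2}
$$

A homogeneous cavity $\varepsilon\equiv n^2$ has only simple QN eigenvalues. If $n>\nu$, their frequencies are $(j+\frac12)\pi c/(nl)$, $j\in\mathbb Z$. It follows [1, Section 3.2] that for $\nu\le n_1$ every frequency $\alpha\ge A_{\rm hom}$ is admissible, where

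$$
A_{\rm hom}=\frac{\pi c}{ln_2}\Big(\frac12+\Big\lceil\frac1\delta-\frac12\Big\rceil\Big)\le\frac{\pi c}{ln_2}\Big(1+\frac1\delta\Big). \tag{2.3}
$$

We call a frequency $\alpha\ge0$ *forbidden* if it is not admissible. The connected components of the set of forbidden frequencies are the *gaps*, and the supremum of this set is the *threshold* $\alpha_*$. Our questions are: *how many gaps are there and how large is $\alpha_*$?* and *which multiplicities can an optimal QN eigenvalue have?*

## 3. QN modes: general bounds and widths of layers

### 3.1. The rescaled system

Let $\omega=\alpha(1-\mathrm i\gamma)$ with $\alpha,\gamma>0$. Put $t=\alpha s/c$, $T=\alpha l/c$ and $p=\gamma+\mathrm i$, and denote $d/dt$ by a dot. With $Y=\dot E/p$, the equation and the mirror condition become

$$
\dot E=pY,\qquad \dot Y=p\varepsilon E,\qquad E(0)=0,\quad Y(0)\ne0. \tag{3.1}
$$

We write

$$
x=Y/E=a+\mathrm ib,\qquad J=\operatorname{Re}(Y\overline E)=a|E|^2 .
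$$

Then $\dot x=p(\varepsilon-x^2)$, and the radiation condition reads $x(T)=\nu$.

**Lemma 1.** *For a solution of (3.1) with $\varepsilon_1\le\varepsilon\le\varepsilon_2$ and for $t>0$, one has $E\neq0$ and*

$$
\dot J=\gamma(|Y|^2+\varepsilon|E|^2),\qquad \gamma|b|<a,\qquad \frac{d}{dt}\arg E>0,\qquad |x|^2\ge\varepsilon_1\frac{\gamma^2-1}{\gamma^2+1}.
$$

Indeed, $Y\overline E=p\int_0^t\varepsilon|E|^2+\overline p\int_0^t|Y|^2$, and both integrals are positive. This gives $E\ne0$ and the first two relations. The derivative of $\arg E$ equals $a+\gamma b>0$ (cf. [1, Lemma 4]). Finally,

$$
\tfrac12\tfrac{d}{dt}|x|^2=\varepsilon(\gamma a+b)-|x|^2(\gamma a-b)\ge\frac a\gamma\big[\varepsilon(\gamma^2-1)-|x|^2(\gamma^2+1)\big].
$$

Since $|x|\to\infty$ as $t\to0$, the last bound follows. ∎

For a reference index $m>0$, introduce the reflection coefficient $r_m=(x-m)/(x+m)$. It satisfies $r_m(0)=1$, $|r_m|\le1$ and

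$$
\dot r_m=-2mp\,r_m+pq\,(1-r_m)^2,\qquad q=\frac{\varepsilon-m^2}{2m}. \tag{3.2}
$$

**Lemma 2.** *If $\nu\le n_1$, then every frequency $0\le\alpha<\frac{c}{ln_2}\arctan\frac{n_2}{\nu}$ is forbidden. In particular, $\alpha_*\ge\pi c/(4ln_2)$.*

To see this, take an admissible pair with $\alpha>0$ and put $r=r_\nu$, so that $q\ge0$. Let $t_0\le T$ be the first zero of $r$. By (3.2), $r(t)=-p(1+o(1))\int_t^{t_0}q$ as $t\uparrow t_0$. Hence $\operatorname{Re}r<0$ just before $t_0$.

On $[0,t_0)$ write $r=|r|e^{-2\mathrm i\chi}$ with $\chi(0)=0$. Then

$$
\dot\chi=\nu+\frac q2\Big[2-\big(|r|^{-1}+|r|\big)\cos2\chi-\gamma\big(|r|^{-1}-|r|\big)\sin2\chi\Big].
$$

This is positive for $-\pi/2\le\chi\le-\pi/4$. Therefore $\chi\ge-\pi/4$ throughout, and $\chi$ has to cross the whole interval $[0,\pi/4]$. There $\dot\chi\le\nu\cos^2\chi+\varepsilon_2\nu^{-1}\sin^2\chi$, and integration gives $T\ge n_2^{-1}\arctan(n_2/\nu)$.

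If $\omega=-\mathrm i\beta$, then (3.1) and (3.2) hold with $p=1$ and $t=\beta s/c$. Now $r$ is real, and so it cannot be negative before its first zero. Thus $\alpha=0$ is forbidden too. ∎

### 3.2. Layers of extremal cavities

Suppose that a solution of (3.1) obeys the rule (2.2). By Lemma 1, $\arg E$ is strictly increasing, and it has a finite limit at $t=0$. So the cavity consists of finitely many alternating *high* ($\varepsilon=\varepsilon_2$) and *low* ($\varepsilon=\varepsilon_1$) layers. At a low-to-high interface $E^2>0$, and at a high-to-low interface $E^2<0$. We continue $E$ and $\varepsilon$ to all $t>T$ by the same rule, so that the point $T$ does not cut a layer.

To a layer of index $n$ and $t$-length $\varphi/n$ we attach the numbers

$$
\varphi,\qquad \eta=|\varphi-\pi/2|,\qquad \tau=\tanh\gamma\varphi .
$$

It is a *quarter-wave* layer if $\varphi=\pi/2$.

The function $I=\varepsilon E^2-Y^2=(\varepsilon-x^2)E^2$ is constant on each layer. Its jump at every interface is the positive number $(\varepsilon_2-\varepsilon_1)|E|^2$. Hence $\lambda=\operatorname{Im}I$ does not depend on $t$. Put $\sigma=\operatorname{sign}\lambda$.

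**Lemma 3.** *If $\lambda=0$, all layers are quarter-wave. On the first layer, $I$ is negative if that layer is high and positive if it is low.*

*If $\lambda\neq0$, every layer has $0<\eta<\pi/2$. High layers have $\varphi=\pi/2+\sigma\eta$, and low layers have $\varphi=\pi/2-\sigma\eta$. At each interface,*

$$
|b|=\frac{|\lambda|}{2J},\qquad \tan\eta_-=\frac{|b|}{n_--a\tau_-},\qquad \tan\eta_+=\frac{|b|}{n_++a\tau_+}, \tag{3.3}
$$

*where the subscripts $-$ and $+$ refer to the preceding and the following layer. The denominators are positive.*

We start the proof with the first layer, where $E=A\sinh(pnt)$ and $I=-n^2A^2$. There $\arg E$ grows by at most $\pi/2$, so $\operatorname{Re}(\overline p\sinh pnt)\ge0$. This inequality fails at $nt=\pi$. Hence the first layer satisfies

$$
\varphi<\pi,\qquad \sin\varphi+\gamma\tau\cos\varphi\ge0. \tag{3.4}
$$

If $\lambda=0$, then $A^2$ is real and $\operatorname{Im}E^2=\frac12A^2\sinh(2\gamma nt)\sin(2nt)$. This gives the statement on the sign of $I$.

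At an interface $t_*$ we have $\lambda=-2abE^2$. So $|b|=|\lambda|/(2J)$, and $b$ has sign $\sigma$ at high-to-low interfaces and sign $-\sigma$ at the others. In the adjacent layers,

$$
E(t_*\pm\varphi/n_\pm)/E(t_*)=\cosh p\varphi\pm n_\pm^{-1}x(t_*)\sinh p\varphi .
$$

The following layer ends at the first zero of the real part of this ratio. That real part is negative at $\varphi=\pi$, so $\varphi_+<\pi$. The real part also vanishes where the preceding layer begins, including the case when it begins at $t=0$. Therefore

$$
(n_++a\tau_+)\cos\varphi_+=b\sin\varphi_+,\qquad (n_--a\tau_-)\cos\varphi_-=-b\sin\varphi_- .
$$

The first equation gives the stated sign of $\varphi-\pi/2$ for all layers but the first. At the end of the first layer, $b=\operatorname{Im}(n\coth p\varphi)$ has the sign of $-\sin2\varphi$, which gives the same rule. Thus $\cos\varphi_-$ always has the sign of $-b$, and (3.3) follows. ∎

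## 4. Quarter-wave stacks and multiplicities of local extremizers

Let $\varepsilon^{(N)}$ be the cavity made of $N$ alternating layers of equal optical thickness, with a high layer at the mirror. Its layers are quarter-wave at the frequency

$$
\alpha_N=\frac{\pi c}{2l}\Big(\frac{\lceil N/2\rceil}{n_2}+\frac{\lfloor N/2\rfloor}{n_1}\Big);\qquad\text{in particular, }\ \alpha_{2k}=k\alpha_B .
$$

Put $\tau=\tanh(\pi\gamma/2)$, $n_0=\sqrt{n_1n_2}$, $e^d=\sqrt\mu$, $S=\sinh d$ and $C=\cosh d$. A quarter-wave layer of index $n$ sends $x$ to $n(n+\tau x)/(x+\tau n)$. So after $j$ layers of the stack, $x$ equals $n_0f_j$ for even $j$ and $n_0/f_j$ for odd $j$, where

$$
f_0=\infty,\qquad f_{j+1}=\frac{e^{-d}f_j+\tau}{\tau f_j+e^d}. \tag{4.1}
$$

Define $\theta>d$ by $C\tanh\theta=\sqrt{S^2+\tau^2}$, and let $\xi=(C\tanh\theta-S)/\tau$. As $\tau$ runs over $(0,1)$, $\xi$ increases from $0$ to $e^{-d}$. The map (4.1) has fixed points $\xi$ and $-1/\xi$, and its matrix has eigenvalues $C(1\pm\tanh\theta)$. Hence

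$$
\frac{f_N+1/\xi}{f_N-\xi}=e^{2N\theta},\qquad f_N(\tau)=\frac{C\tanh\theta\,\coth N\theta-S}{\tau}. \tag{4.2}
$$

In particular, $f_N(0+)=\infty$ and $f_N(1-)=e^{-d}$.

**Lemma 4.** *For $N\ge2$, the function $f_N$ has exactly one critical point $\tau_N$ in $(0,1)$, and $f_N''(\tau_N)>0$. The minima $f_N(\tau_N)$ are less than $e^{-d}$ and decrease strictly to $0$.*

For the proof, write $g(\tau)=\tau f_N(\tau)=C\,G(y)-S$, where $y=\tanh\theta$ and $G(y)=\tanh\theta\coth N\theta$. Differentiation gives

$$
G'(y)=\frac{\sinh2N\theta-N\sinh2\theta}{2\sinh^2N\theta}>0,\qquad
\frac{d}{d\theta}G'(y)=\frac{2N\cosh^2\theta}{\sinh^2N\theta}\big(N\tanh\theta\coth N\theta-1\big)>0 .
$$

Since $y$ is increasing and convex in $\tau$, we get $g''>0$. So $\tau^2f_N'=\tau g'-g$ has positive derivative. Its limit at $\tau=0$ is $-S(\coth Nd-1)<0$, and its limit at $\tau=1$ is $1/C-e^{-d}>0$. This proves the first assertion and the bound $f_N(\tau_N)<e^{-d}$. For fixed $\tau$, the sequence $f_N(\tau)$ decreases strictly to $\xi$, which is arbitrarily small for small $\tau$. ∎

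We define

$$
\nu_N=n_0\,f_N(\tau_N)^{(-1)^N},\qquad \omega_N=\alpha_N\Big(1-\frac{2\mathrm i}{\pi}\operatorname{artanh}\tau_N\Big).
$$

Then $\dots<\nu_4<\nu_2<n_1<n_2<\nu_3<\nu_5<\cdots$. For instance, $f_2=(e^{-2d}+\tau^2)/(2C\tau)$, so that

$$
\tau_2=\sqrt{n_1/n_2},\qquad \nu_2=\frac{2n_1\sqrt{n_1n_2}}{n_1+n_2}. \tag{4.3}
$$

**Theorem 5.** *Let $\{\omega,\varepsilon\}$ be a local extremizer with $\operatorname{Re}\omega\ge0$. Then $\omega$ is simple, unless $\nu=\nu_N$, $\varepsilon=\varepsilon^{(N)}$ and $\omega=\omega_N$ for some $N\ge2$. In that case its multiplicity is exactly two.*

Take the mode given by (F3). If $\operatorname{Re}\omega=0$, its argument is constant. Then the cavity is homogeneous and $\omega$ is simple.

Let $\operatorname{Re}\omega>0$, and suppose that $\omega$ is degenerate. In the variable $t$, (F2) reads $2\int_0^T\varepsilon E^2=\nu E^2(T)/p$. Integrating $\frac{d}{dt}(EY)=p(Y^2+\varepsilon E^2)$, we rewrite it as

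$$
\int_0^TI\,dt=0
$$

(the same integral appears in [5, (27)]). The imaginary part gives $\lambda=0$. Since $I$ is then real, nondecreasing and nonzero on the first layer, it is negative there. By Lemma 3, all layers are quarter-wave and the first one is high.

By (3.2), $x$ can be real at an interior point of one of these layers only if $r_n\equiv0$ on that layer, where $n$ is its index. If $T$ were such a point, $I$ would vanish on its layer and be negative before it, so that $\int_0^TI<0$. Hence $T$ is an interface. This means that $\varepsilon=\varepsilon^{(N)}$ and $\operatorname{Re}\omega=\alpha_N$, with $N\ge2$.

Near $\omega$, the function $F$ is a nonvanishing analytic multiple of $\nu-c\psi'(l,z)/(\mathrm iz\psi(l,z))$. On the line $\operatorname{Re}z=\alpha_N$, this difference equals $\nu-n_0f_N(\tau)^{(-1)^N}$. By Lemma 4, it has a multiple zero only for $\nu=\nu_N$ and $\tau=\tau_N$, and this zero is double. ∎

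The stacks also produce admissible frequencies. For $\nu\le n_1$ put

$$
K=\min\{k\ge1:\ \nu_{2k}\le\nu\}.
$$

**Lemma 6.** *If $\nu\le n_1$, every frequency $\alpha\ge K\alpha_B$ is admissible. For $\nu=n_1$ one has $K=1$. For $\nu<n_1$,*

$$
K=\Big\lceil\frac12\min_{0<\zeta<\nu}R(\zeta)\Big\rceil,\qquad
R(\zeta)=\ln\frac{n_1n_2+\nu\zeta}{\zeta(\nu-\zeta)}\Big/\ln\frac{n_1(n_2^2-\zeta^2)}{n_2(n_1^2-\zeta^2)} . \tag{4.4}
$$

Indeed, choose $\tau$ with $n_0f_{2K}(\tau)=\nu$. The map (4.1) is increasing on $(0,\infty]$ and sends $e^d$ to $e^{-d}$. So the first $f_j$ that does not exceed $e^d$ is greater than $e^{-d}$, and $j<2K$. At the $j$-th interface, $x$ therefore takes a value $x_j\in[n_1,n_2]$. Insert there a layer of permittivity $x_j^2$ and of any length. The function $x$ is constant on it. In this way we achieve $x(T)=\nu$ for every $T\ge K\alpha_Bl/c$, which proves the first assertion.

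Now put $\zeta=n_0\xi\in(0,n_1)$. The map (4.1) multiplies $(f+1/\xi)/(f-\xi)$ by $e^{2\theta}$. Applying this to $f=e^d$ shows that the denominator of $R(\zeta)$ is $2\theta$. By (4.2), the inequality $n_0f_N\le\nu$ holds exactly when $\zeta<\nu$ and $N\ge R(\zeta)$. Since $R\to\infty$ at both ends of $(0,\nu)$, we obtain (4.4). ∎

## 5. Local extremizers at multiples of the Bragg frequency

Dividing all permittivities by $\varepsilon_1$, and $c$ by $n_1$, does not change (2.1). In the remaining proofs we therefore take $n_1=1$ and $n_2=\mu$. The frequency $k\alpha_B$ corresponds to $T=kT_B$, where $T_B=\frac\pi2(1+1/\mu)$. We measure the mismatch with the outer medium by

$$\rho=1-\nu/n_1 .$$

**Lemma 7.** *Let $\nu\le n_1$, $\delta\le1$, and let $k\ge1$ be an integer. If $k\alpha_B(1-\mathrm i\gamma)$ is an admissible QN eigenvalue, then*

$$
\rho/2+e^{-2\pi k\gamma}\le2\delta\,(1+1/\gamma)\big(1-e^{-2\pi k\gamma}\big). \tag{5.1}
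$$

To obtain this, use (3.2) with $m=2\mu/(1+\mu)$. Then $mT=\pi k$, $|q|\le m\delta$ and $r_m(T)\le-\rho/2$. Moreover,

$$
r_m(T)-e^{-2\pi k\gamma}=\int_0^Te^{-2mp(T-t)}pq(1-r_m)^2\,dt .
$$

The bounds $|p|\le1+\gamma$ and $|1-r_m|\le2$ give (5.1). ∎

The main estimate requires the low-contrast condition

$$
\delta\,k\ln(ek)\le c_0,\qquad\text{or}\qquad k=1\ \text{ and }\ \delta\le1/5. \tag{5.2}
$$

Here $c_0>0$ is an absolute constant. We do not optimize it; the proof works for $c_0=e^{-16\pi}/300$.

**Lemma 8.** *Let $\nu<n_1$, and let the integer $k\ge1$ satisfy (5.2). If $\{\omega,\varepsilon\}$ is a local extremizer with $\operatorname{Re}\omega=k\alpha_B$, then $\varepsilon=\varepsilon^{(2k)}$.*

The proof occupies the rest of this section. Take the mode given by (F3).

Suppose first that $\lambda=0$. Then $T$ is the end of the $2k$-th quarter-wave layer. If the first layer were low, $I$ would be positive everywhere. But the $2k$-th layer would be high, with $I=(\varepsilon_2-\nu^2)E^2(T)<0$. So $\varepsilon=\varepsilon^{(2k)}$.

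It remains to exclude $\lambda\ne0$. In that case $\lambda=(\varepsilon-\nu^2)\operatorname{Im}E^2(T)$ and (2.2) show that

$$
T\text{ is inside a high layer if }\sigma=1,\text{ and inside a low layer if }\sigma=-1. \tag{5.3}
$$

We will see that the widths of the layers are incompatible with this.

*Step 1: grouping the layers in pairs.* For $\sigma=1$, label the layers $L_0,H_1,L_1,H_2,\dots$, where $L_0$ may be missing. For $\sigma=-1$, label them $H_1,L_1,H_2,\dots$, where $H_1$ may be missing. A missing $H_1$ is assigned $\varphi=0$ and $\eta=\pi/2$. Let $u_j$ and $v_j$ be the right ends of $H_j$ and $L_j$.

At a low-to-high interface, (3.3) gives $\tan\eta_->|b|>\tan\eta_+$. The two adjacent layers have total length $T_B-\sigma(\eta_--\eta_+/\mu)$. This is less than $T_B$ for $\sigma=1$ and greater than $T_B$ for $\sigma=-1$. A single high layer is shorter than $\pi/\mu<T_B$. Consequently,

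$$
u_k<T\ \text{ if }\sigma=1,\qquad u_{k+1}>T\ \text{ if }\sigma=-1. \tag{5.4}
$$

On the other hand, $H_j$ and $L_j$ have total length $T_B+\sigma D_j/\mu$, where

$$
D_j=\eta(H_j)-\mu\,\eta(L_j).
$$

Suppose that

$$
D_1+\dots+D_k>0. \tag{5.5}
$$

Then $u_k<T<v_k$ if $\sigma=1$, and $v_k<T<u_{k+1}$ if $\sigma=-1$. Both contradict (5.3).

In Steps 2 and 3 we prove (5.5) when $\delta k\ln(ek)\le c_0$. Note that then $\delta\le1/10$ and $\gamma\ge2/k$, since $\gamma<2/k$ and (5.1) would give $e^{-4\pi}<2\delta(1+2\pi k)\le15c_0$.

*Step 2: the case $\gamma\ge2$.* By Lemma 1, $|b|<a/2$ and $a^2\ge\frac45|x|^2\ge\frac{12}{25}$. Consider the interface $u_j$. One of the adjacent layers has $\varphi>\pi/2$, and hence $\tau>0.99$ and $a\tau>2/3$. With $y=\tan\eta(L_j)$, (3.3) gives

$$
\frac{\tan\eta(H_j)}{y}=\frac{1+a\tau_+}{\mu-a\tau_-}>\frac32 .
$$

Also $y<1$. If $\tau_+>0.99$, this follows from $|b|<a/2$. If $\tau_->0.99$, it follows from $y\le|b|<a/2$ and $a\tau_-<\mu$. Thus

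$$\eta(H_j)-\eta(L_j)>\frac{y/2}{1+9/4}>\frac{\eta(L_j)}{10},$$

and $D_j>0$. If $H_1$ is missing, (3.4) gives $\tan\eta(L_1)\le1/(\gamma\tau)<1$, and again $D_1>0$.

*Step 3: the case $2/k\le\gamma<2$.* Normalize $|Y(0)|=1$ and put $P=|Y|^2+|E|^2$. Then

$$\dot P=4\gamma J+2(\varepsilon-1)\operatorname{Re}(pE\overline Y),\qquad 0\le2J\le P,$$

so $-5\delta P\le\dot P\le(2\gamma+5\delta)P$. Since $\dot J\ge\gamma P$, for $t\le2\pi k$ we obtain

$$
\tfrac12\le P(t)\le2e^{2\gamma t},\qquad J(t)\ge\gamma t/2 .
$$

Each layer is shorter than $\pi$, and one of any two adjacent layers is longer than $1$. Hence $u_1+j-1\le u_j<2\pi j$.

At an interface $u_j$ with $j\le k$, put $h(w)=\arctan(|b|/w)$. By (3.3),

$$
D_j=\big[h(\mu-a\tau_-)-h(\mu)\big]+\mu\big[h(1)-h(1+a\tau_+)\big]-\big[\mu h(1)-h(\mu)\big].
$$

For $0<w\le\mu+a$ we have

$$
-h'(w)=\frac{|b|}{w^2+b^2}\ge\frac{|b|}{3(1+|x|^2)}=\frac{|\lambda|}{6aP}.
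$$

Moreover, $\max\tau_\pm\ge\tanh(\pi\gamma/2)\ge\gamma/3$. The last bracket is at most $\delta\arctan|b|+\delta|b|/(1+b^2)\le2\delta\arctan|b|$. Therefore

$$
D_j\ge\frac{\gamma|\lambda|}{18P(u_j)}-2\delta\arctan\frac{|\lambda|}{\gamma u_j}. \tag{5.6}
$$

Since $u_1$ may be small, the first pair needs a separate bound. We claim that

$$
D_1\ge-4\pi\delta|\lambda|/\gamma. \tag{5.7}
$$

If $\varphi(H_1)\ge\pi/4$, then $u_1>1/2$ and (5.6) suffices. If $H_1$ is missing and $\eta(L_1)\le\pi/4$, then $D_1>0$.

In the remaining cases $\sigma=-1$, and the first layer has $0<\varphi<\pi/4$ or $3\pi/4<\varphi<\pi$. Here $D_1\ge-\pi\delta$, by (5.6) in the first case and by the definition of $D_1$ in the second. On the first layer $I=-n^2A^2$ has modulus $1$, and at its end $E^2=A^2\sinh^2p\varphi$ is real. Hence

$$
|\lambda|=|\sin(2\arg\sinh p\varphi)|=\frac{2w}{1+w^2},\qquad w=\frac{|\tan\varphi|}{\tanh\gamma\varphi}.
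$$

In the first case $1/\gamma\le w\le4/\gamma$. In the second, $\gamma\le w\le3/\gamma$, where the lower bound is (3.4). So $|\lambda|\ge\min(w,1/w)\ge\gamma/4$, and (5.7) follows.

There are at least $1/\gamma$ indices $j$ with $2\le j\le\lceil2/\gamma\rceil$. They do not exceed $k$ and satisfy $\gamma u_j<8\pi$. We keep the positive term of (5.6) only for these indices, and use $u_j\ge j-1$ and $1/\gamma\le k/2$. This gives

$$
\sum_{j=1}^kD_j\ge|\lambda|\Big[\frac{e^{-16\pi}}{36}-\frac\delta\gamma\big(4\pi+2\ln(ek)\big)\Big]\ge|\lambda|\Big[\frac{e^{-16\pi}}{36}-8c_0\Big]>0 .
$$

*Step 4: the case $k=1$, $\mu\le6/5$.* Let $\sigma=-1$. By (5.3) and (5.4), $T$ lies in $L_1$. At $u_1$, the argument of $r_1$ belongs to $(-\pi,0]$. In $L_1$ it decreases at rate $2$, and by less than $2\pi$ in total. Since $r_1(T)<0$, we get $T-u_1\le\pi/2$. But $u_1<\pi/(2\mu)$, so $T<T_B$, a contradiction.

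Let $\sigma=1$. Then (5.3) and (5.4) give $T>v_1$. Write $x(v_1)=a'-\mathrm ib'$ with $b'>0$. By (3.2), $x$ is not real between $v_1$ and $v_1+\chi/\mu$, where

$$
2\chi=\arg\big(-r_\mu(v_1)\big)=\arg\big(\mu^2-a'^2-b'^2+2\mathrm i\mu b'\big)\in(0,\pi).
$$

Thus $T\ge T_B+(D_1+\chi)/\mu$, and it suffices to prove $D_1+\chi>0$. The formula for $\chi$ shows that $\tan\chi\ge b'/\mu$, and that $\chi\ge\pi/4$ if $a'\ge\mu$.

Let $\eta$ and $\tau$ refer to $L_1$, let $y=\tan\eta$, and let $x(u_1)=a+\mathrm ib$. By (3.3),

$$b=y(1+a\tau),\qquad b'=y(1-a'\tau).$$

Suppose that $\tau\le7/15$. Then $\tan\eta(H_1)>y/\mu\ge\frac56y$. Also, either $\chi\ge\pi/4$ or $\tan\chi\ge(1/\mu-\tau)y\ge\frac{11}{30}y$. By concavity of $\arctan$,

$$\eta(H_1)+\chi>\big(\tfrac56+\tfrac{11}{30}\big)\eta=\tfrac65\eta\ge\mu\eta ,$$

as required.

Suppose that $\tau>7/15$. Since $\varphi(H_1)>\varphi(L_1)$, (3.2) gives $|r_\mu(u_1)|\le(1-\tau)/(1+\tau)$. So $x(u_1)$ lies in the disc with diameter $[\mu\tau,\mu/\tau]$, whence $a\ge\mu\tau$ and $b\le\mu(1-\tau^2)/(2\tau)$. It follows that

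$$
\tan\eta(H_1)\ge\kappa y,\qquad y\le\frac1{2\tau\kappa}<\frac45,\qquad\text{where }\ \kappa=\frac{1+\mu\tau^2}{\mu(1-\tau^2)}\ge\frac{43}{32}>\frac43 .
$$

The function $\arctan\frac43y-\frac65\arctan y$ vanishes at $0$, first increases and then decreases. At $y=4/5$ it exceeds $0.817-0.810>0$. So it is positive on $(0,4/5]$, and $D_1>0$. This completes the proof of Lemma 8. ∎

## 6. Forbidden frequencies

We can now decide when a multiple of the Bragg frequency is admissible, and show that the exceptional case of Theorem 5 occurs.

**Theorem 9.** *Let $\nu<n_1$, and let the integer $k\ge1$ satisfy (5.2). Then $k\alpha_B$ is admissible if and only if $\nu\ge\nu_{2k}$.*

*If $\nu=\nu_{2k}$, then $\{\omega_{2k},\varepsilon^{(2k)}\}$ is the only admissible pair of frequency $k\alpha_B$. In particular, the optimal QN eigenvalue for this frequency is double.*

If $\nu\ge\nu_{2k}$, the frequency is admissible by Lemma 6. Conversely, suppose that it is admissible. Lemma 1 at $t=T$ shows that every admissible QN eigenvalue of positive frequency satisfies

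$$
\gamma^2\le\frac{\varepsilon_1+\varepsilon_\infty}{\varepsilon_1-\varepsilon_\infty}. \tag{6.1}
$$

By (F1), the least and the greatest decay rates at the frequency $k\alpha_B$ are therefore attained. By Lemma 8, any pair attaining either of them has the cavity $\varepsilon^{(2k)}$. So $\nu=n_0f_{2k}(\tau)\ge\nu_{2k}$ for some $\tau$.

If $\nu=\nu_{2k}$, then $\tau=\tau_{2k}$. The two extreme decay rates coincide, so every admissible pair of this frequency attains them and equals $\{\omega_{2k},\varepsilon^{(2k)}\}$. The multiplicity is two by Theorem 5. ∎

For example, take

$$\varepsilon_\infty=1,\qquad \varepsilon_1=\frac{121}{120},\qquad \varepsilon_2=\frac{363}{250}.$$

Then $\delta=1/5$ and $\nu=\nu_2$, by (4.3). The optimal cavity for $\alpha_B$ equals $\varepsilon_2$ on $(0,5l/11)$ and $\varepsilon_1$ on $(5l/11,l)$. Its optimal QN eigenvalue $\alpha_B\big(1-\frac{2\mathrm i}\pi\operatorname{artanh}\sqrt{5/6}\big)$ is double.

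A restriction on the contrast is necessary in Theorem 9. If $k\delta\ge1$, the homogeneous cavity of index $\frac{2n_1n_2}{n_1+n_2}\big(1+\frac1{2k}\big)$ is admissible and has the frequency $k\alpha_B$ for every $\nu<n_1$. So (5.2) is sharp up to the constant and the logarithm.

**Theorem 10.** *Let $\nu<n_1$, and let $K$ be given by (4.4). For every contrast, there are at most $K$ gaps.*

*If $K=1$, or if (5.2) holds for $k=K-1$, there are exactly $K$ gaps. They contain the points $0,\alpha_B,\dots,(K-1)\alpha_B$, one each, and*

$$
(K-1)\alpha_B\le\alpha_*\le K\alpha_B .
$$

For a forbidden frequency $\alpha$, let $M(\alpha)$ be the number of QN eigenvalues with $0<\operatorname{Re}\omega<\alpha$, counted with multiplicities. By (6.1) and Lemma 2, they lie in a fixed rectangle whose boundary contains no admissible QN eigenvalue. The admissible family is convex, so the argument principle shows that $M(\alpha)$ does not depend on the cavity. Hence two forbidden frequencies belong to the same gap exactly when they have the same value of $M$.

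We estimate $M$ using the stack $\varepsilon^{(2K)}$. Each of its layers acts on the vector $(\mathrm iz\psi/c,\psi')$ by the matrix

$$
\begin{pmatrix}\cosh w&n^{-1}\sinh w\\ n\sinh w&\cosh w\end{pmatrix},\qquad w=\frac{\mathrm i\pi z}{2K\alpha_B}.
$$

So $e^{2Kw}F(z)$ is a nonzero polynomial of degree at most $2K$ in $e^{2w}$. Hence $F$ has at most $2K$ zeros in the strip $-K\alpha_B<\operatorname{Re}z\le K\alpha_B$.

Since $\nu_{2K}\le\nu<n_1$, Lemma 4 puts two of these zeros, counted with multiplicities, on the line $\operatorname{Re}z=K\alpha_B$. By symmetry, at most $K-1$ lie in $0<\operatorname{Re}z<K\alpha_B$. All forbidden frequencies are less than $K\alpha_B$ by Lemma 6. Thus $0\le M\le K-1$, and there are at most $K$ gaps.

Under the additional assumption, the frequencies $k\alpha_B$ with $0\le k\le K-1$ are forbidden by Lemma 2 and Theorem 9. They lie in different gaps, because the homogeneous cavity of index $2n_1n_2/(n_1+n_2)$ has the frequencies $(k+\frac12)\alpha_B$. ∎

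Finally, we determine the order of the threshold with no restriction on the contrast.

**Theorem 11.** *Let $\nu\le n_1<n_2$, $\rho=1-\nu/n_1$ and $\delta=n_2/n_1-1$. Put*

$$
\Lambda=\Lambda(\rho)=\frac{\ln(1+1/\rho)}{\ln(1+\delta/\rho)},\qquad \Lambda(0)=1 .
$$

*There is an absolute constant $C_0$ such that*

$$
C_0^{-1}\,\frac{c}{ln_2}\,(1+\Lambda)\ \le\ \alpha_*\ \le\ C_0\,\frac{c}{ln_2}\,(1+\Lambda).
$$

Fix a sufficiently small absolute constant $\delta_0\le1/64$. If $\delta\ge\delta_0$, then $\Lambda\le1/\delta_0$ by concavity of the logarithm, and the theorem follows from (2.3) and Lemma 2.

Let $\delta<\delta_0$. Then $\pi\le ln_2\alpha_B/c\le2\pi$. If $\rho=0$, Lemmas 2 and 6 suffice, so assume $\rho>0$. The function $\Lambda$ is increasing, because $y\mapsto\ln(1+\delta(e^y-1))$ is convex and vanishes at $0$.

We first compare $K$ with $\Lambda$. For $n_1=1$, the denominator of $R(\zeta)$ in (4.4) is

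$$\ln\Big(1+\frac{\delta(\mu+\zeta^2)}{\mu(1-\zeta^2)}\Big).$$

Put $w=1-\zeta>\rho$. The denominator is at most $\ln(1+\delta/w)$, and the numerator is at least $\ln\frac1{\zeta w}\ge\ln(1+1/w)$. So $R(\zeta)\ge\Lambda(w)\ge\Lambda$. If $\rho\le1/4$, then

$$
R(1-2\rho)\le\frac{\ln(6/\rho)}{\ln(1+\delta/(4\rho))}\le8\Lambda .
$$

Thus

$$
K\ge\Lambda/2,\qquad\text{and}\qquad K\le4\Lambda+1\ \text{ if }\rho\le1/4. \tag{6.2}
$$

For $\rho\le1/4$, the upper bound on $\alpha_*$ follows from (6.2) and Lemma 6. For $\rho>1/4$ it follows from (2.3), since then $\Lambda\ge(\ln2)/(4\delta)$.

For the lower bound, it is enough by Lemma 2 to show that

$$
\alpha_*\ge\Big(\frac{\Lambda}{32\pi}-1\Big)\alpha_B. \tag{6.3}
$$

If $\rho\le\sqrt\delta$, then $K\le4\Lambda(\sqrt\delta)+1=O(\delta^{-1/2}\ln(1/\delta))$. So $\delta K\ln(eK)\le c_0$ when $\delta_0$ is small enough. Theorem 10 and (6.2) now give (6.3).

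If $\rho>\sqrt\delta$, then $\rho>8\delta$. Suppose that $k\alpha_B$ is admissible. Inequality (5.1) forces $\gamma<1$. With $y=4\delta/\gamma$, it then yields

$$\rho/2+e^{-2\pi k\gamma}\le y\big(1-e^{-2\pi k\gamma}\big).$$

Hence $y>\rho/2$ and $e^{2\pi k\gamma}\ge1+1/y$. Since $y\ln(1+1/y)$ is increasing and $\ln(1+\delta/\rho)\ge\delta/(2\rho)$, we get

$$
k\ge\frac{y\ln(1+1/y)}{8\pi\delta}\ge\frac{\rho\ln(1+1/\rho)}{16\pi\delta}\ge\frac{\Lambda}{32\pi}.
$$

All smaller multiples of $\alpha_B$ are forbidden, which proves (6.3). ∎

## 7. Conclusions

For $\varepsilon_\infty\le\varepsilon_1$, the threshold (2.3) obtained in [1] from homogeneous cavities is of order $1+1/\delta$, in units of $c/(ln_2)$. By Theorem 11, this order is correct exactly when $\max(\rho,\delta)$ stays away from zero. Otherwise it can be improved by an unbounded factor. As $\delta\to0$, the true order is $\ln(1/\delta)$ for $\rho=\delta$, and the threshold stays bounded for $\rho\le\delta^2$. Under the assumptions of Theorem 10, the number of gaps is given by (4.4), and the threshold is known to within one Bragg frequency.

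The degenerate case cannot be removed from the theory of [1], since optimal resonances can be double. Higher multiplicities never occur, even for local extremizers. For $\varepsilon_1\le\varepsilon_\infty\le\varepsilon_2$, all locally extremal resonances are simple.

We have not determined the exact range of contrasts in which the double resonances $\omega_{2k}$ are optimal. Nor have we decided whether the double resonances of stacks with an odd number of layers, which require $\varepsilon_\infty>\varepsilon_2$, can be optimal.
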